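# Separating Odd-Clique-Cycle Constraints under an Arbitrary Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Odd-clique-cycle (OCC) constraints are cutting planes for the clique problem with multiple-choice constraints. Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez separate the *embedded* OCC constraints when the dependency graph is series-parallel. Their running time is polynomial in the number $n$ of vertices and the largest number $\mu$ of maximal cliques that two subsets of the partition span in the conflict graph. We obtain a bound polynomial in $n$ and $\mu$ for every dependency graph. Moreover, the maximal cliques on a forest of the dependency graph need not be counted, at the price of a factor $2^h$, where $h$ is the length of a longest path in the forest. The forest cannot be replaced by a cycle unless P = NP, and $2^h$ cannot be replaced by $2^{o(h)}$ under the exponential time hypothesis. We also answer the open question on general OCC constraints: their exact separation is NP-hard, even for series-parallel dependency graphs with $\mu\le 6$. If any violated valid inequality may be returned instead, they can be separated in polynomial time in all graphs by the ellipsoid method.

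**Keywords:** Clique Problem, Multiple-Choice Constraints, Stable Set Polytope, Separation, Computational Complexity

**Mathematics Subject Classification (MSC2020):** 90C27, 90C57, 90C60, 05C69, 05C85

# 1 Introduction

An instance $(G,\mathcal V)$ of the *clique problem with multiple-choice constraints* (CPMC) consists of a graph $G$ and a partition $\mathcal V=\{V_1,\dots,V_k\}$ of its vertices into stable sets. The task is to pick one vertex from each subset so that the picked vertices form a clique. Equivalently, they must be stable in the *conflict graph* $H:=\overline G$. The *dependency graph* $\mathcal G$ joins two subsets whenever $H$ has an edge between them.

If $\mathcal G$ is a forest, clique constraints and non-negativity describe the stable set polytope of $H$ [3]. Once $\mathcal G$ has cycles, further inequalities are needed. Bärmann et al. [4] introduced the *odd-clique-cycle* (OCC) constraints, which arise from odd-cycle constraints when vertices are replaced by cliques. Such a constraint is *embedded* if each of its cliques lies in a single subset. Their separation result reads as follows, where $n:=|V(H)|$ and $\mu$ is the largest number of maximal cliques in a subgraph $H[V_i\cup V_j]$ for adjacent $V_i,V_j$.

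> ([4, Theorem 6.13]) If $\mathcal G$ is series-parallel, embedded OCC constraints can be separated in time polynomial in $n$ and $\mu$.

They propose bounded treewidth and planarity as next steps, and they ask whether non-embedded OCC constraints can be separated in polynomial time.

**Contribution** Our main result, Theorem 3.4, removes the assumption on $\mathcal G$ altogether and weakens the dependence on $\mu$. Let $F$ be any forest in $\mathcal G$, possibly without edges, whose paths have at most $h$ edges. Let $N$ be the total number of maximal cliques of the graphs $H[V_i\cup V_j]$, taken over the edges of $\mathcal G$ *outside* $F$. We separate embedded OCC constraints in time $2^h\,\mathrm{poly}(n,N)$. The empty forest gives $\mathrm{poly}(n,\mu)$ for every dependency graph. Other forests can give exponentially better bounds than [4] even when $\mathcal G$ is a triangle.

We then show that the remaining restrictions are needed. Exact separation of embedded constraints is NP-hard for every fixed dependency graph containing a cycle, and the factor $2^h$ cannot become $2^{o(h)}$ under the exponential time hypothesis (ETH). Exact separation of general OCC constraints is NP-hard even for series-parallel $\mathcal G$ with $\mu\le6$. This answers the question of [4] negatively unless P = NP. Table 1 gives the resulting classification.

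| OCC constraints | $\mathcal G$ | bounded subset sizes | $\mu$ polynomial in $n$ | no restriction |
|---|---|---|---|---|
| embedded | series-parallel | P [4] | P [4] | NP-hard (5.2) |
| embedded | arbitrary | P (3.4) | P (3.4) | NP-hard (5.2) |
| all | series-parallel | P (5.4) | NP-hard (5.3) | NP-hard (5.3) |
| all | arbitrary | NP-hard (5.3) | NP-hard (5.3) | NP-hard (5.3) |

Table 1: Complexity of exact separation. Numbers in parentheses refer to the results below.

The hardness disappears under *relaxed* separation, where the returned cut may be any valid inequality. In this sense we treat all OCC constraints combinatorially in time $\mathrm{poly}(n,\mu)$ if $\mathcal G$ has bounded clique number, which covers bounded treewidth and planarity. With the ellipsoid method, we treat them in polynomial time in every graph.

**Related Literature** The optimization algorithm of [4] extends to bounded treewidth by classical dynamic programming for constraint satisfaction [6], so we concentrate on separation. To our knowledge, [4] contains the best earlier result on exact separation of OCC constraints.

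Finding cuts through shortest odd closed walks goes back to [2, 7]; see also [9]. Borndörfer and Weismantel [5] apply it to conflict graphs with aggregated nodes. Cycle inequalities defined by subsets of variable domains appear in [11]. The projection graph of Sontag and Jaakkola [17], whose nodes are bipartitions of domains, is the closest relative of our auxiliary graph. These two works use variables for pairs of values, whereas we have vertex variables only and must return disjoint cliques. The minimum-cut treatment of two subsets and the bound on their maximal cliques are already used in [3].

Separating a superclass by disjunctions or lifting is a standard idea [13, 14]. Our Theorem 4.3 applies the relaxations of [12, 16] to a product identity of the kind used in [8, 14], and we claim no novelty for that technique.

**Structure of the Paper** Section 2 fixes notation and lists the tools we use. Section 3 proves the main theorem. Section 4 deals with relaxed separation, and Section 5 contains the hardness results. Section 6 concludes.

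# 2 Notation and Preliminaries

We identify the nodes of $\mathcal G$ with $1,\dots,k$ and write $\mathcal E$ for its edge set. Every $V_i$ is a clique in $H$. We put $d:=\max_i|V_i|$ and $x(U):=\sum_{v\in U}x_v$. For $ij\in\mathcal E$, let $H_{ij}:=H[V_i\cup V_j]$ and let $\mu_{ij}$ be its number of maximal cliques. Thus $\mu=\max\mu_{ij}$, with $\mu:=1$ if $\mathcal E=\emptyset$. A maximal clique of $H_{ij}$ is determined by its intersection with either subset, so

$$\mu_{ij}\le 2^{\min\{|V_i|,|V_j|\}}. \tag{1}$$

**Definition 2.1** (Clique walks and clique cycles). An *odd clique walk* is a cyclic sequence $(C_1,\dots,C_\ell)$ of possibly empty cliques of $H$, with $\ell\ge3$ odd, in which any two consecutive cliques are disjoint and have a clique as their union. Its constraint is

$$\sum_{q=1}^{\ell}x(C_q)\le\frac{\ell-1}{2}. \tag{2}$$

If all $C_q$ are pairwise disjoint, the walk is an *odd clique cycle* and (2) is an *OCC constraint*. If in addition no edge joins non-consecutive cliques, it is an *odd clique hole*. A walk is *embedded* if each $C_q$ lies in some $V_i$.

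Inequality (2) is valid for the stable set polytope $\mathrm{STAB}(H)$: add the constraints $x(C_q\cup C_{q+1})\le1$, divide by two and round down. If some $C_q$ is empty, the other cliques can be paired consecutively, and (2) is a sum of $(\ell-1)/2$ of these clique constraints.

We call $x(K)\le1$ a *pair constraint* if the clique $K$ meets at most two subsets. Pair constraints are embedded OCC constraints of length three with an empty clique. As in [4], they are checked first.

**Definition 2.2** (Separation). Let a class of valid inequalities and a rational vector $\tilde x\ge0$ be given. *Exact separation* returns a member of the class violated by $\tilde x$, or correctly states that there is none. *Relaxed separation* returns an inequality valid for $\mathrm{STAB}(H)$ and violated by $\tilde x$, or correctly states that $\tilde x$ satisfies the whole class.

Assuming $\tilde x\geq0$ loses nothing, because our classes are closed under deleting vertices from the cliques. We use three standard algorithms.

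- **(A1)** A maximum-weight stable set in a bipartite graph with $s$ nodes can be found in $\mathcal O(s^3)$ time by a minimum cut.
- **(A2)** The maximal cliques of a graph with $s$ vertices can be listed in $\mathcal O(s^3)$ time per clique [19].
- **(A3)** Consider a multigraph with $s$ nodes and $\mathcal O(s^2)$ edges, each having a non-negative length and a parity. A shortest closed walk of odd total parity, with at most $2s$ edges, can be found in $\mathcal O(s^3)$ time by shortest paths in the double cover [2, 7].

# 3 Exact Separation of Embedded OCC Constraints

Throughout this section, $F\subseteq\mathcal E$ is a given forest, $h$ is the largest number of edges of a path in $F$, and $N:=\sum_{ij\in\mathcal E\setminus F}\mu_{ij}$. In Sections 3.1 and 3.2, we assume that $\tilde x$ satisfies all pair constraints. In particular, a violated embedded walk has no empty clique.

## 3.1 Uncrossing Clique Walks

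A shortest-path computation produces walks, whose cliques may overlap. We first show that the overlaps can be removed in the embedded case. For disjoint cliques, the splitting step below is the reduction of [4, Theorem 6.4].

Call an embedded odd clique cycle *simple* if it runs once around a cycle of $\mathcal G$, with one clique or two consecutive cliques in each subset on that cycle.

**Lemma 3.1** (Uncrossing). *A violated embedded odd clique walk of length $\ell$ can be turned into a violated simple clique cycle in $\mathcal O(\ell(\ell+d))$ time.*

*Proof.* Suppose that two cliques at non-consecutive positions lie in the same subset. One of the two arcs between them has odd length. After rotating the indices, they are therefore $C_1$ and $C_b$ with $b$ even and $4\le b\le\ell-1$. Consider

$$(C_1\cap C_b,\ C_2,\dots,C_{b-1})\qquad\text{and}\qquad(C_1,\ C_b\setminus C_1,\ C_{b+1},\dots,C_\ell).$$

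Both are embedded odd clique walks, since $C_1\cup C_b$ is a clique. Their lengths $b-1$ and $\ell-b+2$ lie between $3$ and $\ell-2$. The left-hand sides of their constraints add up to that of (2). So do the right-hand sides, because $(b-2)/2+(\ell-b+1)/2=(\ell-1)/2$. Hence one of the two walks is violated, and we continue with it. There are fewer than $\ell$ rounds. With the clique weights stored, each takes $\mathcal O(\ell+d)$ time.

In the final walk, any two cliques in the same subset are consecutive. All cliques are therefore pairwise disjoint. If its length is at least five, each subset holds at most two cliques, so at least three subsets are met. If its length is three, its union is a clique of weight above one, which meets three subsets. Consecutive non-empty cliques in different subsets give an edge of $\mathcal G$. Thus the walk is a simple clique cycle. □

## 3.2 The Auxiliary Graph

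We construct a multigraph $\mathcal A$. For each $ij\in\mathcal E\setminus F$ and each maximal clique $K$ of $H_{ij}$ meeting both subsets, we create two nodes, the *ports* $K\cap V_i$ and $K\cap V_j$. There are at most $2N$ ports.

Each edge from a port $T$ to a port $S$ carries a sequence $(D_0,\dots,D_p)$ with $D_0\subseteq T$ and $D_p\subseteq S$. Each $D_q$ lies in one subset, and consecutive members are disjoint with a clique as their union. The edge has the parity of $p$ and the length

$$\begin{aligned}\lambda&:=\tilde x(T)+\tilde x(S)+p-2\sum_{q=0}^p\tilde x(D_q)\\&\;=\tilde x(T\setminus D_0)+\sum_{q=1}^p\bigl(1-\tilde x(D_{q-1})-\tilde x(D_q)\bigr)+\tilde x(S\setminus D_p).\end{aligned}\tag{3}$$

The second expression shows that $\lambda\ge0$. When the edge is traversed backwards, the sequence is reversed. There are two kinds of edges.

**Links** The two ports $T,S$ of a maximal clique $K$ are joined by an edge carrying $(T,S)$. It is odd and has length $1-\tilde x(K)$.

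**Passages** Let $T\subseteq V_i$ and $S\subseteq V_j$ be ports such that $i$ and $j$ are equal or connected in $F$. A *pattern* $(j_0,\dots,j_p)$ arises from the unique $i$–$j$ path in $F$ by writing each of its nodes once or twice. A *$T$–$S$ passage* is a sequence as above with $D_q\subseteq V_{j_q}$ for some pattern. For each parity, we join $T$ and $S$ by an edge carrying a shortest passage of that parity.

For example, if $F=\emptyset$, two ports in the same subset are joined by an even edge of length $\tilde x(T\triangle S)$ and an odd edge of length $1-\tilde x(T\triangle S)$.

**Lemma 3.2.** *Shortest $T$–$S$ passages of both parities can be found in $\mathcal O(2^h(h+1)^3d^3)$ time.*

*Proof.* There are at most $2^{h+1}$ patterns, so fix one. By (3), we have to maximize $\sum_q\tilde x(D_q)$. Create a node $(q,v)$ of weight $\tilde x_v$ for every $v\in V_{j_q}$, requiring $v\in T$ if $q=0$ and $v\in S$ if $q=p$. Join $(q-1,u)$ and $(q,v)$ if $u=v$ or if $u,v$ are non-adjacent in $H$. The passages with this pattern are exactly the stable sets of this graph. The graph is bipartite by the parity of $q$ and has at most $2(h+1)d$ nodes. Apply (A1). □

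**Lemma 3.3.**

1. *If $\tilde x$ violates an embedded OCC constraint, then $\mathcal A$ has a closed walk of odd parity and length less than one.*
2. *Every such closed walk yields a violated embedded odd clique walk.*

*Proof.* For the first claim, Lemma 3.1 provides a violated simple clique cycle $(C_1,\dots,C_\ell)$. Let $e_1,\dots,e_m$ be the edges outside $F$ of its cycle in $\mathcal G$, in cyclic order. Since $F$ is a forest, $m\ge1$.

At $e_r=ij$, the clique cycle steps from some $C_q\subseteq V_i$ to $C_{q+1}\subseteq V_j$. Extend $C_q\cup C_{q+1}$ to a maximal clique of $H_{ij}$, with ports $S_r\supseteq C_q$ and $T_r\supseteq C_{q+1}$. Removing these $m$ steps cuts the clique cycle into $m$ segments. The segment after $e_r$ follows a possibly trivial path in $F$. It is therefore a $T_r$–$S_{r+1}$ passage, say with $p_r$ steps, and $m+\sum_rp_r=\ell$.

In $\mathcal A$, alternate between the links $S_rT_r$ and the passage edges $T_rS_{r+1}$ with the parity of $p_r$. This closed walk is odd. Its length is at most

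$$\sum_r\bigl(1-\tilde x(S_r)-\tilde x(T_r)\bigr)+\sum_r\bigl(\tilde x(T_r)+\tilde x(S_{r+1})+p_r\bigr)-2\sum_q\tilde x(C_q)=\ell-2\sum_q\tilde x(C_q)<1.$$

For the second claim, replace each traversed edge by its sequence $T,D_0,\dots,D_p,S$. This gives a cyclic sequence of sets. Call the steps $(D_{q-1},D_q)$ *proper*, and list them in cyclic order as $(A_1,B_1),\dots,(A_\ell,B_\ell)$. The number $\ell$ is odd.

By (3), a proper step $(A,B)$ contributes $1-\tilde x(A)-\tilde x(B)$ to the length, and every other step $(A,B)$ contributes $\tilde x(A\triangle B)$. By the triangle inequality, the steps between $B_{q-1}$ and $A_q$ contribute at least $\tilde x(B_{q-1}\triangle A_q)$. With $C_q:=B_{q-1}\cap A_q$, we obtain

$$1>\sum_{q=1}^\ell\bigl(1-\tilde x(A_q)-\tilde x(B_q)+\tilde x(B_{q-1}\triangle A_q)\bigr)=\ell-2\sum_{q=1}^\ell\tilde x(C_q).$$

If $\ell=1$, then $C_1=B_1\cap A_1=\emptyset$, which contradicts this inequality. So $\ell\ge3$. Since $C_q\subseteq A_q$ and $C_{q+1}\subseteq B_q$, the sets $C_q$ form an embedded odd clique walk, and it is violated. □

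## 3.3 The Separation Algorithm

**Algorithm 1:** Exact separation of embedded OCC constraints

1. List the maximal cliques of $H_{ij}$ for all $ij\in\mathcal E\setminus F$.
2. Check the pair constraints. Return a violated one if it exists.
3. Build $\mathcal A$ and compute a shortest closed walk of odd parity.
4. If no such walk has length less than one, report that no constraint is violated.
5. Otherwise, apply Lemma 3.3(2) and Lemma 3.1, and return the resulting OCC constraint.

**Theorem 3.4.** *Let $(G,\mathcal V)$ be any instance of CPMC, and let $F$ be any given forest in its dependency graph. Algorithm 1 separates the embedded OCC constraints exactly with*

$$\mathcal O\bigl(n^2+kd^3+2^h(h+1)^3d^3N^2+N^3\bigr)$$

*arithmetic operations on numbers of polynomial size.*

*Proof.* Correctness follows from Lemmas 3.1 and 3.3.

Reading the instance takes $\mathcal O(n^2)$ time, and Step 1 takes $\mathcal O(Nd^3)$ by (A2). In Step 2, we check the sets $V_i$ and the listed cliques directly. For each of the fewer than $k$ edges $ij\in F$, we apply (A1) to the bipartite complement of $H_{ij}$. This takes $\mathcal O(kd^3)$ time in total.

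Step 3 applies Lemma 3.2 to $\mathcal O(N^2)$ pairs of ports and then applies (A3). The closed walk has at most $4N$ edges, so the clique walk has length $\mathcal O((h+1)N)$. Hence Step 5 is within the bound as well. All numbers arise from $1$ and the entries of $\tilde x$ by additions and subtractions and are polynomially bounded relative to them. □

**Corollary 3.5.** *Embedded OCC constraints can be separated exactly*

1. *in time polynomial in $n$ and $\mu$, for every dependency graph;*
2. *in time polynomial in $n$ if, for some constant $c$, the subsets with more than $c\log n$ vertices induce a forest in $\mathcal G$ whose paths have at most $c\log n$ edges.*

*Proof.* For the first claim, take $F=\emptyset$. For the second, take the induced forest and use (1). □

**Example 3.6.** Let $\mathcal G$ be a triangle with $|V_1|=|V_2|=d\geq 2$ and $|V_3|=2$. Let $H_{12}$ be complete except for a perfect matching between $V_1$ and $V_2$. Then $\mu=2^d$, so the bound of [4] is exponential. If $F$ consists of the edge $12$, then $h=1$ and $N\le8$, and Algorithm 1 runs in $\mathcal O(d^3)$ time.

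# 4 Relaxed Separation of General OCC Constraints

Lemma 3.1 needs the union of two overlapping cliques to be a clique, which can fail without embedding. Walks then give genuinely new inequalities. For instance, putting the hub of a 5-wheel into $C_1$ and $C_3$ yields the wheel inequality, with coefficient two on the hub. In this section we accept such cuts. Let $\omega$ denote the clique number of $\mathcal G$.

## 4.1 A Combinatorial Algorithm

**Theorem 4.1.** *Relaxed separation of all OCC constraints is possible in time polynomial in $n$ and the number $M$ of maximal cliques of $H$. The returned cuts have the form (2). Moreover, $M\le k^\omega\mu^{\binom\omega2}$, so the time is polynomial in $n$ and $\mu$ for bounded $\omega$.*

*Proof.* List the maximal cliques by (A2) and check their constraints. Assume that all of them hold. Let $\mathcal F$ consist of the non-empty sets

$$(K\cap K')\setminus(K''\cup K'''),$$

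where each of the four sets is a maximal clique or empty. Join $D,D'\in\mathcal F$ by an odd edge of length $1-\tilde x(D)-\tilde x(D')\ge0$ if they are disjoint and their union is a clique. An odd closed walk of length less than one in this graph is a violated odd clique walk, and (A3) finds one if it exists.

It remains to show that a violated clique cycle $(C_1,\dots,C_\ell)$ gives such a walk. Choose maximal cliques $K_q\supseteq C_q\cup C_{q+1}$ and put $S_q:=K_{q-1}\cap K_q\supseteq C_q$. Define

$$D_1:=S_1,\qquad D_q:=S_q\setminus S_{q-1}\quad(1<q<\ell),\qquad D_\ell:=S_\ell\setminus(S_{\ell-1}\cup S_1).$$

Consecutive sets $D_q,D_{q+1}$ are disjoint and contained in $K_q$. Every vertex of $\bigcup_qS_q$ belongs to $D_q$ for the first index $q$ at which it occurs. As the $C_q$ are pairwise disjoint, $\sum_q\tilde x(D_q)\ge\sum_q\tilde x(C_q)$. So $(D_1,\dots,D_\ell)$ is a violated walk, and none of its cliques is empty. Finally, $S_q\setminus S_{q-1}=S_q\setminus K_{q-2}$ and $S_\ell\setminus S_1=S_\ell\setminus K_1$, so all $D_q$ belong to $\mathcal F$.

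For the bound on $M$, let $K$ be a maximal clique. The subsets it meets form a clique $Q$ of $\mathcal G$, for which there are at most $k^\omega$ choices. If $|Q|=1$, then $K$ is a subset $V_i$. Otherwise, extend $K\cap(V_i\cup V_j)$ to a maximal clique $K_{ij}$ of $H_{ij}$ for every pair in $Q$. The set $\bigcup_{i\in Q}\bigl(V_i\cap\bigcap_{j\in Q\setminus\{i\}}K_{ij}\bigr)$ is a clique containing $K$, so it equals $K$. Thus $Q$ and the $K_{ij}$ determine $K$. □

## 4.2 Removing the Dependence on the Number of Cliques

For a stable set $U$, let $X_U$ be the function on the stable sets $I$ of $H$ that equals one if $U\subseteq I$ and zero otherwise. These functions are linearly independent, since their table of values is unitriangular. We write $X_v$ for $X_{\{v\}}$.

**Lemma 4.2.** *For an odd clique cycle, put $z_q:=\sum_{v\in C_q}X_v$ and $s_q:=1-z_q-z_{q+1}$. Then*

$$\frac{\ell-1}2-\sum_{q=1}^\ell z_q=\sum_{q\text{ even}}(1-z_1)s_q+\sum_{q\text{ odd}}z_1s_q, \tag{4}$$

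*and every summand on the right takes values in $\{0,1\}$.*

*Proof.* All $z_q$ and $s_q$ are 0/1-valued. Let $\sigma$ denote the left-hand side. The sum of the $s_q$ is $\sigma+z_1$ over even $q$, and $\sigma+1-z_1$ over odd $q$. Hence the right-hand side equals $\sigma+2z_1(1-z_1)=\sigma$. □

**Theorem 4.3.**

1. *For every dependency graph, an explicit linear system with $\mathcal O(n^3)$ variables and constraints projects to a relaxation of $\mathrm{STAB}(H)$ that satisfies all embedded OCC constraints. For fixed $\omega$, one with $\mathcal O(n^{2\omega})$ variables and constraints does so for all OCC constraints.*
2. *Relaxed separation of all OCC constraints is possible in polynomial time for every graph $H$.*

*Proof.* Let $\mathcal S_t$ be the family of non-empty stable sets with at most $t$ vertices. A vector $y\in\mathbb R^{\mathcal S_t}$ defines a linear functional $\Lambda_y$ by $\Lambda_y(1)=1$ and $\Lambda_y(X_U)=y_U$. Its domain contains all polynomials of degree at most $t$ in the $X_v$. Put $\pi(y):=(y_{\{v\}})_v$. For a stable set $I$, the vector $y^I:=(X_U(I))_U$ satisfies $\Lambda_{y^I}(f)=f(I)$, and $\pi(y^I)$ is the incidence vector of $I$. If $\Lambda_y$ is non-negative on the summands in (4), then $\pi(y)$ satisfies (2).

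For the first claim, impose $\Lambda_y(\prod_{i\in J}f_i)\ge0$ for all index sets $J$ with $|J|\le t$ and all choices

$$f_i\in\{X_v:v\in V_i\}\cup\Bigl\{1-\sum_{v\in V_i}X_v\Bigr\}.$$

For fixed $t$, these are $\mathcal O(n^t)$ constraints, and all $y^I$ satisfy them. For a given $J$, the products are the indicator functions of the possible values of $I\cap\bigcup_{i\in J}V_i$. Hence $\Lambda_y$ is non-negative on every non-negative function depending on at most $t$ subsets. A summand in (4) depends only on $C_1$ and one clique $C_q\cup C_{q+1}$. So $t=3$ suffices in the embedded case, and $t=2\omega$ in general.

For the second claim, let $t=4$ and $s:=|\mathcal S_4|$. Let $B$ be the set of all $y\in[0,1]^s$ with $\Lambda_y(f^2)\ge0$ for every polynomial $f$ of degree at most two. Each summand in (4) has degree at most two and equals its own square. Thus $\pi(B)$ satisfies all OCC constraints. Membership in $B$ amounts to the bounds and to positive semidefiniteness of a matrix of polynomial order. Gaussian elimination tests the latter exactly and produces a rational $f$ with $\Lambda_y(f^2)<0$ if it fails.

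We may assume $\tilde x\le1$, since otherwise a bound is violated. Let $D$ be a common denominator of $\tilde x$, and put

$$\delta:=\frac1{2nD},\qquad Y:=\{y\in[0,1]^s:\|\pi(y)-\tilde x\|_\infty\le\delta\}.$$

Run the central-cut ellipsoid method [9, Section 3.2] on $B\cap Y$ with volume threshold $\delta^s/(2\,s!)$. In polynomial time, it either finds a point of $B\cap Y$ or certifies that the inequalities it has generated leave at most this volume.

In the first case, $\tilde x$ violates no OCC constraint by more than $n\delta<1/D$. Every violation is a multiple of $1/D$, so $\tilde x$ satisfies all of them.

In the second case, let $P\subseteq[0,1]^s$ be defined by the generated inequalities $\Lambda_y(f^2)\ge0$. The volume of $P\cap Y$ is at most the threshold. The polytope $P$ contains all $y^I$, so $\mathrm{STAB}(H)\subseteq\pi(P)$. It also contains the simplex $\Sigma$ spanned by $y^\emptyset=0$ and the $y^I$ with $I\in\mathcal S_4$, whose volume is $1/s!$ by unitriangularity. If $\tilde x=\pi(y)$ for some $y\in P$, then $P\cap Y$ would contain $(1-\delta)y+\delta\Sigma$, which has volume $\delta^s/s!$. This is impossible, so $\tilde x\notin\pi(P)$. Farkas multipliers for the explicit system $y\in P$, $\pi(y)=\tilde x$ can be computed by linear programming. They give an inequality valid for $\pi(P)$ and violated by $\tilde x$. □

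# 5 Hardness of Exact Separation

We consider the problem of deciding whether $\tilde x$ violates some member of a given class of OCC constraints. It lies in NP, with the clique cycle as a certificate. All hardness results below hold for points that satisfy *all* clique constraints and the multiple-choice equations $\tilde x(V_i)=1$.

Our reductions from the stable set problem start with a graph $\Gamma$ with $m\ge1$ edges and a number $1\le\kappa\le|V(\Gamma)|$, and ask whether $\alpha(\Gamma)\ge\kappa$. Let $\Gamma_g$ arise from $\Gamma$ by replacing every edge $e=uv$ with a path $u,e_1,\dots,e_{g-1},v$. We use two known facts:

- For odd $g$, we have $\alpha(\Gamma_g)=\alpha(\Gamma)+m(g-1)/2$, by repeated double subdivision [15].
- Under ETH, the stable set problem cannot be solved in time $2^{o(|V(\Gamma)|+m)}$ [10].

## 5.1 Heavy and Light Vertices

One choice of weights serves for all reductions.

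**Lemma 5.1.** *Let $H_0$ be a graph whose vertex set is partitioned into cliques. Let every vertex be declared* heavy *or* light*, let $L$ be the set of light vertices, and let $1\le\tau\le|L|$. Assume that all odd cycles on heavy vertices have the same length $\ell\ge5$. Obtain $H$ by adding to each subset a* slack vertex *adjacent only to that subset.*

*Then one can compute $\tilde x\ge0$, satisfying all clique constraints and all equations $\tilde x(V_i)=1$, with the following property. An odd clique cycle is violated if and only if it lies in $H_0$, has exactly one heavy vertex in each clique, and contains at least $\tau$ light vertices.*

*Proof.* Give the light and heavy vertices the weights

$$\beta:=\frac1{\ell|L|}\qquad\text{and}\qquad\eta:=\frac1\ell\Bigl(\frac{\ell-1}2-(\tau-1)\beta\Bigr)>0,$$

respectively. Then $2\eta+\tilde x(L)\le1$. A clique contains at most two heavy vertices, so all cliques of $H_0$ have weight at most one. Give each slack vertex the weight missing from its subset. Now all clique constraints and equations hold.

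Consider a violated clique cycle of length $\ell'$. If $C_q$ contained a slack vertex, then $C_{q-1}\cup C_q\cup C_{q+1}$ would lie in one subset and have weight at most one. Pairing the other cliques would prove (2). So the cycle lies in $H_0$.

Each $C_q\cup C_{q+1}$ has at most two heavy vertices, so there are at most $\ell'$ in total. With at most $\ell'-1$ of them, the weight would be at most

$$(\ell'-1)\eta+\tilde x(L)\le\frac{\ell'-1}2\bigl(2\eta+\tilde x(L)\bigr)\le\frac{\ell'-1}2.$$

Hence every $C_q\cup C_{q+1}$ has exactly two. As $\ell'$ is odd, every $C_q$ has exactly one.

In any odd clique cycle of $H_0$ with this last property, the heavy vertices form an odd cycle, so its length is $\ell$. If it has $j$ light vertices, its weight is $(\ell-1)/2+(j-\tau+1)\beta$. This exceeds $(\ell-1)/2$ exactly when $j\ge\tau$. □

Slack vertices do not change the dependency graph and increase each $\mu_{ij}$ by at most two.

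On the heavy vertices we use either an odd hole or the following graph $R_\nu$, for even $\nu\ge2$. It consists of the 4-cycles $(a_i,t_i,b_i,f_i)$ for $i=1,\dots,\nu$, a vertex $r$, and the edges $ra_1$, $b_\nu r$ and $b_ia_{i+1}$ for $i<\nu$. Its odd cycles are exactly

$$(r,a_1,c_1,b_1,\dots,a_\nu,c_\nu,b_\nu)\quad\text{with }c_i\in\{t_i,f_i\}, \tag{5}$$

and they all have length $3\nu+1$.

## 5.2 Embedded OCC Constraints

**Theorem 5.2.** *Deciding whether an embedded OCC constraint is violated is NP-complete in each of the following cases.*

1. *The dependency graph is any fixed graph containing a cycle. Under ETH, there is no $2^{o(d)}\mathrm{poly}(n)$ algorithm in this case.*
2. *The dependency graph is a cycle, and it contains a spanning path $F$ with $N\le4$. Under ETH, there is no $2^{o(h)}\mathrm{poly}(n)$ algorithm in this case.*

*Proof of 1.* First let the dependency graph be a cycle of length $g\ge3$. Choose an odd $\ell\ge5$ with $g\le\ell\le g+2$. The heavy vertices form a hole $(a_0,\dots,a_{\ell-1})$. Cut it into $g$ consecutive blocks $A_0=\{a_0\},A_1,\dots,A_{g-1}$ of one or two vertices each. The light vertices are those of $\Gamma_g$. The subsets are

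$$V_0:=A_0\cup V(\Gamma),\qquad V_i:=A_i\cup\{e_i:e\in E(\Gamma)\}\quad(1\le i<g).$$

A light vertex is adjacent to all other vertices in its own subset and in the two cyclically neighbouring subsets, except for its neighbours in $\Gamma_g$.

Consider the embedded clique cycles in which $a_q$ is the unique heavy vertex of $C_q$ for all $q$. Such a cycle is specified by a set of placements $(q,v)$, where $v$ is a light vertex in the subset of $a_q$. Two placements are incompatible exactly when they have the form $(q,u),(q+1,v)$ with $u=v$ or $uv\in E(\Gamma_g)$. The graph of incompatibilities is $\Gamma_\ell$, because a block of size two lengthens each subdivision path by one edge. So the largest possible number of light vertices is $\alpha(\Gamma)+m(\ell-1)/2$. Apply Lemma 5.1 with $\tau:=\kappa+m(\ell-1)/2$.

For a general fixed graph, carry out this construction on one of its cycles. Represent each further node by a subset holding just a slack vertex of weight one. Realize each further edge by two new adjacent vertices of weight zero, one in each of its subsets. Vertices of weight zero can be deleted from any clique or clique cycle, so the conclusions of Lemma 5.1 on violation are unaffected. Finally, $d=\mathcal O(|V(\Gamma)|+m)$, which gives the ETH bound. □

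*Proof of 2.* Take $R_\nu$ with $\nu:=2m+2$ on the heavy vertices. For each $v\in V(\Gamma)$, introduce a *track* of light vertices $v_1,v'_1,\dots,v_{\nu-1},v'_{\nu-1}$. The subsets are, in cyclic order, $\{r\},P_1,Q_1,\dots,P_\nu,Q_\nu$. Here $P_i$ consists of $a_i,t_i$ and all $v_i$, and $Q_i$ consists of $f_i,b_i$ and all $v_i'$.

A light vertex is adjacent to all other vertices in its own and the two neighbouring subsets, with two exceptions:

- Consecutive vertices of a track are non-adjacent.
- If the $j$-th edge of $\Gamma$ is $uv$, with its ends ordered arbitrarily, then the pairs $u_{2j}b_{2j}$ and $v'_{2j}a_{2j}$ are non-adjacent.

Fix a heavy cycle (5), and number its positions so that $r$ has position $0$. Then $c_i$ has position $3i-1$. In an embedded clique cycle on these heavy vertices, each track has exactly one candidate for each of the positions $1,\dots,6m+3$. Its candidates for consecutive positions are equal or non-adjacent, so they cannot both be used. Candidates from different tracks are always compatible.

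The only other restriction comes from the second exception. The choice $c_{2j}=t_{2j}$ *blocks* the track of $u$ at the odd position $6j-1$, and $c_{2j}=f_{2j}$ blocks the track of $v$ there.

An unblocked track can contribute at most $3m+2$ vertices, and does so only by using all odd positions. A track blocked at least once can contribute at most $3m+1$, and does so by using all even positions. Each edge of $\Gamma$ blocks one of its ends, and the end can be chosen freely. So the largest number of unblocked tracks is $\alpha(\Gamma)$. Apply Lemma 5.1 with $\tau:=(3m+1)|V(\Gamma)|+\kappa$.

The subset containing $r$ now has two vertices. Let $F$ be the dependency cycle without one edge at this subset. Then $N\le4$ by (1), and $h=4m+4$, which gives the ETH bound. □

If $\mathcal G$ is a forest, Lemma 3.1 shows that checking the pair constraints suffices. The first part of Theorem 5.2 therefore settles the complexity for every fixed dependency graph.

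## 5.3 General OCC Constraints and Clique Holes

At the end of Section 6 of [4], it is expected that odd clique holes can be separated as fast as embedded constraints when $\mathcal G$ is series-parallel. Theorem 4.1 gives a bound polynomial in the same parameters for relaxed separation. The third part of the next theorem excludes such a bound for exact separation unless P = NP. Recall that outerplanar graphs have treewidth at most two, so connected ones are series-parallel.

**Theorem 5.3.** *It is NP-complete to decide whether*

1. *an OCC constraint is violated, even if $\mathcal G$ is outerplanar and $\mu\le6$;*
2. *an OCC constraint is violated, even if $d\le3$ and $H$ has bounded degree;*
3. *the constraint of an odd clique hole is violated, even if $\mathcal G$ is a fixed outerplanar graph on seven nodes and $\mu\le n$.*

*Proof.* For the first two parts, we reduce from 3-SAT with at most four occurrences per variable, which is NP-complete [18]. Choose an even $\nu$ larger than the number of variables, and take $R_\nu$ on the heavy vertices, with subsets $\{a_i,t_i\}$ and $\{f_i,b_i\}$.

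Each clause is a light vertex. If it contains variable $i$, it is adjacent to $a_i$ and $b_i$, and to $t_i$ or $f_i$ according to whether the literal is positive or negative. The two parts differ as follows.

- In part 1, the vertex $r$ and all clauses form one subset, and hence a clique.
- In part 2, they are singleton subsets, and two clauses are adjacent if they share a variable.

Apply Lemma 5.1 with $\tau$ equal to the number of clauses.

Suppose the formula is satisfiable. Choose the cycle (5) according to a satisfying assignment, and put each clause into the clique of a vertex $c_i$ that satisfies it. This gives a violated odd clique cycle.

Conversely, a violated odd clique cycle has heavy vertices (5) and contains every clause. So every clause is adjacent to three consecutive vertices of (5). Every such triple contains some $c_i$, except for $(b_\nu,r,a_1)$, and no clause is adjacent to $b_\nu$. Thus every clause is adjacent to some $c_i$, and the $c_i$ define a satisfying assignment.

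In part 1, $\mathcal G$ is a path together with one further node, so it is outerplanar. Before the slack vertices are added, every edge of $\mathcal G$ has an end of size two. Hence $\mu\le4+2$ by (1). In part 2, all subsets have at most three vertices, and all degrees in $H$ are at most $19$.

For part 3, let the heavy vertices form a hole $(a_0,\dots,a_6)$ with $a_q\in V_q$. The light vertices are those of $\Gamma_3$. Put $V(\Gamma)$ into $V_0$, all $e_1$ into $V_2$, and all $e_2$ into $V_4$. A light vertex in $V_q$ is adjacent to the rest of $V_q$, to $a_{q-1}$ and $a_{q+1}$, and to its neighbours in $\Gamma_3$.

In an odd clique cycle with one heavy vertex per clique, a light vertex of $V_q$ can only join the clique of $a_q$. Any set of light vertices can be placed in this way. The result is a clique hole exactly when the set is stable in $\Gamma_3$. Apply Lemma 5.1 with $\tau:=\kappa+m$.

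The dependency graph is a 7-cycle with the chords $02$, $24$ and $04$, which is outerplanar. For each chord, the edges between its two subsets form a forest of stars with $m$ edges, so $\mu_{ij}\le m+2$. For the other edges, $\mu_{ij}\le3$. Hence $\mu\le n$. □

The first two parts use either one large subset or unbounded treewidth. One of the two is necessary unless P = NP.

**Proposition 5.4.** *If $d$ and the treewidth of $\mathcal G$ are both bounded, all OCC constraints can be separated exactly in polynomial time.*

*Proof.* Replacing each node in a tree decomposition of $\mathcal G$ by its subset shows that $H$ has bounded treewidth. Its cliques have bounded size, so we can check all clique constraints and then restrict attention to clique cycles without empty cliques.

Such a cycle is encoded by its vertex set $W$, a set $R\subseteq W$ of one representative per clique, and edge sets $Z$ and $J$, subject to the following conditions:

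- $(R,Z)$ is connected, 2-regular and not bipartite.
- Every $w\in W\setminus R$ lies on exactly one edge of $J$, whose other end $\rho(w)$ is in $R$. We put $\rho(w):=w$ for $w\in R$.
- Distinct $u,v\in W$ are adjacent whenever $\rho(u)=\rho(v)$ or $\rho(u)\rho(v)\in Z$.

These conditions form a fixed monadic second-order formula with vertex and edge sets. On graphs of bounded treewidth, a linear weight function of the free sets of such a formula can be maximized in polynomial time [1]. Maximize $\tilde x(W)-|R|/2$. A constraint is violated exactly when the maximum exceeds $-1/2$. □

# 6 Conclusions

Exact separation of embedded OCC constraints needs no structural assumption on the dependency graph. It takes time polynomial in $n$ and $\mu$ for every instance, and the maximal cliques on a forest with short paths can be ignored. Our reductions show that the forest cannot be replaced by a cycle or by a long path, and that the embedding cannot be dropped, unless P = NP. General OCC constraints are thus NP-hard to separate exactly, although a relaxation that implies all of them can be handled in polynomial time in every graph.

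Two questions remain. Our algorithm returns some violated embedded constraint, and uncrossing may reduce the violation, so we do not know whether a most violated one can be found within the same bound. It is also open whether relaxed separation of embedded constraints admits a combinatorial algorithm that is polynomial in $n$ alone.
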